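\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Zp}{Z^{\rm poly}}
\newcommand{\Zs}{Z^{\rm sg}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\GT}{GT}

\title{\bf\large The complex spherical spin glass as a conditional expectation\\ of the O'Connell--Yor polymer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The O'Connell--Yor polymer with columnar potentials and the complex spherical spin glass built on a deformed GUE matrix have the same ground state energy in law. We ask what remains of this at positive temperature. For every size $N$, every potential and every $T>0$, we construct a coupling, depending on these parameters, in which the spin glass partition function is exactly the conditional expectation of the polymer partition function given the matrix. Both are normalized by the volume of their configuration space. The same coupling relates $k$ non-intersecting polymers to the rank $k$ spherical integral, for all $k$. Hence the polymer dominates the spin glass in convex order, which orders the mean free energies and all real replica moments at finite $N$. The main step is to show that $GL(N)$ Whittaker functions are positive mixtures of Harish-Chandra--Itzykson--Zuber integrals. Finally, for fixed $N$ and $T\to0$, we find the limit law of the ratios of the coupled partition functions, in terms of $N(N-1)/2$ independent exponential variables.
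\end{abstract}

\section{Introduction}

\subsection{Polymers, spin glasses and the deformed GUE: overview}

Fix $N\geq2$, a length $L>0$ and real numbers $v_1,\dots,v_N$. Let $H$ be an $N\times N$ GUE matrix, with density proportional to $e^{-\frac N2\Tr H^2}$, and set
\be
M=JH+V,\qquad V=\diag(v_1,\dots,v_N),\qquad J=\sqrt{N/L}.
\ee
We write $\lambda_1\geq\dots\geq\lambda_N$ for the eigenvalues of $M$. In his study of the large deviations of $\lambda_1$, Le Doussal \cite{LD} brings together two disordered systems whose ground state is governed by this eigenvalue. As there, ground states maximize the energy.

The first is the complex version of the spherical spin glass \cite{KTJ}, with anisotropies $v_j$. A configuration is a unit vector $u\in\C^N$, and we give it the energy $L\,u^\dagger Mu$.

The second is the O'Connell--Yor polymer \cite{OY01} on $N$ columns of length $L$. Column $j$ carries a potential $v_j$ and a standard Brownian motion $B_j$, and the $B_j$ are independent. A configuration is a list of jump positions $0=\tau_0\leq\tau_1\leq\dots\leq\tau_N=L$, with energy
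\be
E(\tau)=\sum_{j=1}^N\big[B_j(\tau_j)-B_j(\tau_{j-1})+v_j(\tau_j-\tau_{j-1})\big].
\ee
The link between the two systems is the identity
\be\label{zeroT}
\max_\tau E(\tau)\ \overset{\rm law}{=}\ L\lambda_1=\max_{|u|=1}L\,u^\dagger Mu .
\ee
It goes back to \cite{Bar,GTW,OY02,BJ}; see \cite{KLO} for its use in the presence of columnar disorder. In \cite{LD} the replica moments of the spin glass are computed at temperature $T$, and the results are carried over to the polymer through \eqref{zeroT} once $T$ has been sent to zero.

\subsection{Positive temperature and aim of the paper}

Our question is whether the two partition functions are related \emph{before} $T$ is sent to zero. They cannot be equal in law. Already for $V=0$ and large $N$, the spin glass has a phase transition \cite{KTJ}, while the free energy of the polymer is analytic \cite{MO}.

Let us recall what is known about the polymer and random matrices at $T>0$. O'Connell \cite{OC} found the law of the partition function, with Whittaker functions in place of the determinants of GUE theory. Imamura and Sasamoto \cite{IS}, and later Cafasso and Claeys \cite{CC}, wrote its Laplace transform using a determinantal deformation of the GUE eigenvalue measure. This deformed measure need not be positive, and the GUE is recovered in the limit $T\to0$. Direct comparisons with the GUE at $T>0$ have used \eqref{zeroT} after bounding every energy by the extremal one, see e.g.\ \cite[Appendix B]{Jan}. Exact relations are known in two special situations. For $N=2$ there is Bougerol's identity and its variants \cite{Bou,MY}. In the continuum KPZ limit, the partition function is equal in law to a randomly weighted sum over the Airy point process \cite{BG,GS}.

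We show that there is an exact relation for all $N$, $V$ and $T$: the spin glass partition function is a conditional expectation of the polymer partition function. To our knowledge, neither this relation nor the resulting inequalities have been considered before. The proof combines O'Connell's theorem \cite{OC} with a positivity property of Whittaker functions, which we deduce from the theorem of Lascoux and Sch\"utzenberger \cite{LS}. All results concern the unitary case only.

\section{Main results}\label{sec:main}

We treat several lines at once. For $1\leq k\leq N$, consider $k$ non-intersecting polymers in the same environment. Line $i$ starts on column $i$ at position $0$ and ends on column $N-k+i$ at position $L$. A configuration $\tau$ consists of $k(N-k)$ jump positions, which range over a convex polytope ${\cal P}_k$. Its energy $E(\tau)$ is the sum of the energies of the $k$ lines. Let $\Pi_k$ be the projection on the first $k$ coordinates of $\C^N$, and let $dU$ be the Haar probability measure on $U(N)$. We define
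\be\label{defZ}
\Zp_k(T)=\frac1{{\rm vol}({\cal P}_k)}\int_{{\cal P}_k}e^{E(\tau)/T}\,d\tau,
\qquad
\Zs_k(T)=\int e^{\frac LT\Tr(MU\Pi_kU^\dagger)}\,dU .
\ee
For $k=N$ there is a single configuration, and $\Zp_N$ is its Boltzmann weight. For $k=1$ we recover the two models above. Up to a constant factor, $\Zs_1(T)$ is the partition sum $Z_N(J^2T)$ of \cite{LD} with $\beta=2$. All these variables have finite moments of every real order, because their logarithms have Gaussian tails.

\subsection{First result: an exact coupling at every temperature}

\begin{theorem}\label{th:coupling}
For every $N\geq2$, $L>0$, $v\in\R^N$ and $T>0$, there is a coupling of the Brownian motions $B$ and the GUE matrix $H$ such that, almost surely, $LM_{jj}=B_j(L)+Lv_j$ for all $j$, and
\be\label{mainid}
\E\big[\Zp_k(T)\,\big|\,M\big]=\Zs_k(T),\qquad k=1,\dots,N .
\ee
\end{theorem}

The coupling depends on $N,L,v$ and $T$, but not on $k$. Its consequences for the two separate models are as follows.

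\begin{corollary}\label{cor:convex}
Let $N,L,v,T$ be as above.
\begin{enumerate}
\item[(i)] For every convex $\Phi:(0,\infty)^N\to\R$, we have $\E\,\Phi(\Zs_1,\dots,\Zs_N)\leq\E\,\Phi(\Zp_1,\dots,\Zp_N)$.
\item[(ii)] For $1\leq k<N$, we have $\E\log\Zp_k<\E\log\Zs_k$, and
\begin{align*}
\E\,(\Zp_k)^n&<\E\,(\Zs_k)^n\qquad\text{if }0<n<1,\\
\E\,(\Zp_k)^n&>\E\,(\Zs_k)^n\qquad\text{if }n<0\text{ or }n>1.
\end{align*}
\item[(iii)] The spin glass cannot be replaced by a colder one. If $0<T'<T$ and $c>0$, then $\E\,(c\Zs_k(T'))^n>\E\,(\Zp_k(T))^n$ for all $k$ and all sufficiently large $n$.
\end{enumerate}
\end{corollary}

Thus, at $T>0$ and for $k<N$, the replica moments of the two models agree only at $n=0$ and $n=1$. For one line they merge in the limit $n\propto T\to0$ used in \cite{LD}, by \eqref{zeroT}.

\medskip\noindent
{\bf Remark.} The usual route to a convex order is Kahane's inequality \cite{Kah}, but it does not apply here. For $k=1$ it would require a measure-preserving map $u\mapsto\tau(u)$ such that the covariance of $E(\tau(u))$ and $E(\tau(u'))$ is at least $L|u^\dagger u'|^2$. This covariance is at most $L-|\tau_j(u)-\tau_j(u')|$ for each $j$. We would get $|\tau_j(u)-\tau_j(u')|\leq L|u-u'|^2$, so the map would be constant.

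\medskip\noindent
{\bf Remark.} Take $V=0$. By the Cameron--Martin formula, $e^{-kL/2T^2}\Zp_k$ is the likelihood ratio of an environment with an extra drift $1/T$ along a uniformly random configuration of $k$ lines. Likewise $e^{-kL/2T^2}\Zs_k$ is the likelihood ratio of the spiked matrix $JH+T^{-1}U\Pi_kU^\dagger$. So \eqref{mainid} gives one randomized map that sends pure noise to $JH$, and a planted polymer to a spiked GUE matrix. Detecting the planted polymer is therefore statistically at least as easy as detecting the spike, for every $N$.

\subsection{Second result: Whittaker functions and invariant ensembles}

A triangular array $\tau=(\tau_{j,i})_{1\leq i\leq j\leq N}$ has top row $(\tau_{N,1},\dots,\tau_{N,N})$. We set
\be
\wt(\tau)_j=\sum_{i\leq j}\tau_{j,i}-\sum_{i\leq j-1}\tau_{j-1,i},
\qquad
S(\tau)=\sum_{1\leq i\leq j<N}\big(e^{\tau_{j,i}-\tau_{j+1,i}}+e^{\tau_{j+1,i+1}-\tau_{j,i}}\big).
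\ee
For $x\in\R^N$ and $a\in\C^N$, the Whittaker function is given by Givental's integral (see \cite{OC})
\be\label{giv}
\psi_a(x)=\int e^{a\cdot\wt(\tau)-S(\tau)}\,d\tau .
\ee
Here the top row is fixed to $x$, and the other $d=N(N-1)/2$ entries range over $\R$. Let $\gamma_x$ be the probability measure on $\R^N$ with Laplace transform $\psi_a(x)/\psi_0(x)$. We also need the Harish-Chandra--Itzykson--Zuber (HCIZ) integral
\be
I(a,\mu)=\int e^{\Tr(\diag(a)\,U\diag(\mu)U^\dagger)}\,dU .
\ee
A law on Hermitian matrices is called \emph{invariant} if it is invariant under unitary conjugation. We write $\mu(X)$ for the eigenvalues of $X$ in decreasing order.

\begin{theorem}\label{th:whit}
For every $x\in\R^N$ there is a unique invariant law $\pi_x$ on $N\times N$ Hermitian matrices under which the diagonal has law $\gamma_x$. Consequently,
\be\label{mixture}
\psi_a(x)=\psi_0(x)\int I(a,\mu(X))\,\pi_x(dX),\qquad a\in\C^N .
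\ee
\end{theorem}

The measure $\gamma_x$ appears in \cite{OC,OCrev,Chh} as a geometric analogue of the Duistermaat--Heckman measure, which is the law of the diagonal of $U\diag(\mu)U^\dagger$. Theorem \ref{th:whit} shows that it is a mixture of such measures.

\subsection{Third result: the coupling at low temperature}

\begin{theorem}\label{th:lowT}
Fix $N$, $L$ and $v$. For each $T>0$, use the coupling constructed in Section \ref{sec:coupling}. Let $(\zeta_{ij})_{1\leq i<j\leq N}$ be independent exponential variables of mean one. Then, as $T\to0$,
\be\label{lowT}
\bigg(\frac{\Zs_k(T)}{\Zp_k(T)}\prod_{i\leq k<j}T(\lambda_i-\lambda_j)\bigg)_{1\leq k<N}
\ \longrightarrow\
\bigg(\prod_{i\leq k<j}\zeta_{ij}\bigg)_{1\leq k<N}
\ee
in law. The convergence holds jointly with $(\lambda_1,\dots,\lambda_N)$, which in the limit is independent of the $\zeta_{ij}$.
\end{theorem}

In particular $T\log\Zp_k-L(\lambda_1+\dots+\lambda_k)\to0$ in probability. So the coupling reduces to \eqref{zeroT} and its many-line version, and \eqref{lowT} gives the corrections down to order $T$. Note that $\Zp_k/\Zs_k$ is typically of order $T^{k(N-k)}$, although its conditional mean is one. At low temperature, \eqref{mainid} is therefore carried by rare environments.

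\section{Construction of the coupling}\label{sec:coupling}

In this section we prove Theorem \ref{th:coupling} and Corollary \ref{cor:convex}, assuming Theorem \ref{th:whit}. The latter is proved in Section \ref{sec:whit}.

\subsection{Main idea and rescaling}

We look for a matrix whose diagonal is the vector of endpoints of the Brownian motions, and whose law stays invariant after conditioning on the polymer partition functions. By invariance, Fourier transforms in the matrix then reduce to Fourier transforms in its diagonal. For a single power of the partition function, these are Gaussian integrals.

We first remove the temperature by setting
\be\label{scale}
t=\frac L{T^2},\qquad \nu=Tv,\qquad W_j(s)=\frac{B_j(T^2s)+v_jT^2s}{T},\qquad X=\frac LT\,M .
\ee
Then $W$ is a Brownian motion on $[0,t]$ with drift $\nu$, and $X$ has density proportional to $e^{-\Tr(X-t\diag\nu)^2/2t}$. In these units the polymers have length $t$ and Boltzmann weight $e^{E_W(\tau)}$, where $E_W(\tau)$ is the sum of the increments of $W$ along the lines. With $\omega_k=(1,\dots,1,0,\dots,0)$, containing $k$ ones, we have $\Zs_k=I(\mu(X),\omega_k)$.

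Let $c_k$ be the volume of ${\cal P}_k$ for length one, with $c_N=1$. Define $x\in\R^N$ by
\be\label{defx}
e^{x_1+\dots+x_k}=\int e^{E_W(\tau)}d\tau=c_k\,t^{k(N-k)}\,\Zp_k,\qquad k=1,\dots,N .
\ee
We use the following result.

\medskip\noindent
{\bf O'Connell's theorem} \cite[Theorem 3.1(3) and Section 4]{OC}. \emph{If $\nu=0$, the conditional law of $(W_N(t),\dots,W_1(t))$ given $x$ is $\gamma_x$.}

\medskip\noindent
By Theorem \ref{th:whit}, $\gamma_x$ is symmetric under permutations, so the order of the coordinates plays no role.

\subsection{Occupation lengths and random projections}

Let $\Delta(a)=\prod_{i<j}(a_i-a_j)$ and $C_N=\prod_{j<N}j!$. The HCIZ formula \cite{HC,IZ} is
\be\label{hciz}
I(a,\mu)=C_N\,\frac{\det(e^{a_i\mu_j})}{\Delta(a)\Delta(\mu)} .
\ee
Let $\GT(\mu)$ be the Gelfand--Tsetlin polytope, formed by the arrays with top row $\mu$ that satisfy $\tau_{j+1,i+1}\leq\tau_{j,i}\leq\tau_{j+1,i}$. For a weakly decreasing $\eta\in\mathbb Z^N$, the Schur function $s_\eta(e^a)=s_\eta(e^{a_1},\dots,e^{a_N})$ is the sum of $e^{a\cdot\wt(\tau)}$ over the integer points of $\GT(\eta)$. Put $\varrho_i=\frac{N+1}2-i$. Comparing \eqref{hciz} with Weyl's character and dimension formulas gives Kirillov's formula: for $a\in\C^N$ near $0$,
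\be\label{kirillov}
\frac{s_\eta(e^a)}{s_\eta(1)}=g(a)\,I(a,\eta+\varrho),\qquad g(a)=\prod_{i<j}\frac{(a_i-a_j)/2}{\sinh((a_i-a_j)/2)} .
\ee

For a configuration of $k$ lines, let $\ell_j(\tau)$ be the total length over which column $j$ is occupied. The next lemma is a form of the classical relation between Gelfand--Tsetlin patterns and matrix minors \cite{Bar}. It says that, for a uniform configuration, $\ell/t$ is distributed as the diagonal of $U\Pi_kU^\dagger$.

\begin{lemma}\label{lem:occ}
For $a\in\C^N$, the average of $e^{a\cdot\ell(\tau)}$ over the configurations of $k$ lines of length $t$ equals $I(ta,\omega_k)$. If the $a_i$ are distinct, then
\be\label{fixedpts}
c_k\,I(a,\omega_k)=\sum_{K\subset\{1,\dots,N\},\ |K|=k}\ \frac{\exp(\sum_{i\in K}a_i)}{\prod_{i\in K,\,j\notin K}(a_i-a_j)} .
\ee
\end{lemma}

\begin{proof}
By scaling we may take $t=1$. For $i\leq\min(j,k)$, let $\tau_{j,i}$ be the length that line $i$ spends on columns $1,\dots,j$. For $k<i\leq j$, put $\tau_{j,i}=0$. If $i\leq k$ and $i\leq j<N-k+i$, then $\tau_{j,i}$ is the position where line $i$ leaves column $j$. The remaining entries with $i\leq k$ equal $1$.

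The jumps of each line are ordered if and only if $\tau_{j,i}\leq\tau_{j+1,i}$. The lines avoid each other if and only if $\tau_{j+1,i+1}\leq\tau_{j,i}$, up to a null set. Hence the configuration space is $\GT(\omega_k)$, and the jump positions are its non-constant coordinates. Moreover $\sum_{i\leq j}\tau_{j,i}=\ell_1+\dots+\ell_j$, so $\ell=\wt(\tau)$.

As $m\to\infty$, the Riemann sums $m^{-k(N-k)}s_{m\omega_k}(e^{a/m})$ converge to $\int_{\GT(\omega_k)}e^{a\cdot\wt(\tau)}d\tau$. By \eqref{kirillov}, they also converge to $c_kI(a,\omega_k)$. This proves the first claim. Expanding Weyl's determinant along its first $k$ columns gives
\[
s_{m\omega_k}(z)=\sum_{|K|=k}\ \prod_{i\in K}z_i^m\prod_{i\in K,\,j\notin K}(1-z_j/z_i)^{-1},
\]
and the same limit yields \eqref{fixedpts}.
\end{proof}

\subsection{Absence of deformation}

Let $\nu=0$. Consider an auxiliary pair $(x',X')$, where $x'$ has the law of $x$ and the conditional law of $X'$ given $x'$ is $\pi_{x'}$. (The map $x\mapsto\pi_x$ is weakly continuous, see Section \ref{sec:whit}.) By Theorem \ref{th:whit} and O'Connell's theorem, $(x',\diag X')$ has the same law as $(x,W(t))$.

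Let $Q(x,y;\cdot)$ be a regular conditional law of $X'$ given $(x',\diag X')=(x,y)$. Given the path $W$, we draw $X$ from $Q(x,W(t);\cdot)$, and we call $\PP_0$ the joint law of $(W,X)$. Then $(x,W(t),X)$ has the law of $(x',\diag X',X')$. In particular $\diag X=W(t)$ almost surely, and the conditional law of $X$ given $x$ is $\pi_x$.

Let $A$ be a Hermitian matrix with vector of eigenvalues $a$. Since $\pi_x$ is invariant, every integrable function $f(x)$ satisfies
\be\label{key}
\E_0\big[f(x)\,e^{\ii\Tr AX}\big]=\E_0\big[f(x)\,e^{\ii a\cdot\diag X}\big]=\E_0\big[f(x)\,e^{\ii a\cdot W(t)}\big].
\ee
For $f=1$, the right side is $e^{-\frac t2\Tr A^2}$. So $X$ has density proportional to $e^{-\Tr X^2/2t}$, as required.

Next take $f=\Zp_k$, which is a function of $x$ by \eqref{defx}. For fixed $\tau$, the variables $E_W(\tau)$ and $W(t)$ are jointly Gaussian and centered. The variance of $E_W(\tau)$ is $kt$, because the lines are disjoint. Its covariance with $W_j(t)$ is $\ell_j(\tau)$. Therefore
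\[
\E_0\big[e^{E_W(\tau)+\ii a\cdot W(t)}\big]=e^{\frac t2(k-\Tr A^2)}\,e^{\ii a\cdot\ell(\tau)} .
\]
Averaging over $\tau$, and using \eqref{key} and Lemma \ref{lem:occ}, we obtain
\be\label{FTpoly}
\E_0\big[\Zp_k\,e^{\ii\Tr AX}\big]=e^{\frac t2(k-\Tr A^2)}\,I(\ii ta,\omega_k).
\ee
On the matrix side, $\E_0\,e^{\Tr CX}=e^{\frac t2\Tr C^2}$ for every complex matrix $C$. Hence
\be\label{FTsg}
\E_0\big[\Zs_k\,e^{\ii\Tr AX}\big]=\int e^{\frac t2\Tr(U\Pi_kU^\dagger+\ii A)^2}dU=e^{\frac t2(k-\Tr A^2)}\,I(\ii ta,\omega_k).
\ee
The two finite measures $\E_0[\Zp_k;X\in\cdot\,]$ and $\E_0[\Zs_k;X\in\cdot\,]$ have the same Fourier transform, so they are equal. Since $\Zs_k$ is a function of $X$, this means that $\E_0[\Zp_k\,|\,X]=\Zs_k$.

\subsection{Arbitrary deformation}

For general $\nu$, define $\PP_\nu$ by
\be\label{tilt}
\frac{d\PP_\nu}{d\PP_0}=e^{\nu\cdot W(t)-t|\nu|^2/2}=e^{\nu\cdot\diag X-t|\nu|^2/2}.
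\ee
The first expression shows that under $\PP_\nu$ the path $W$ is a Brownian motion with drift $\nu$. The second shows that $X$ has the deformed Gaussian law stated after \eqref{scale}. Thus \eqref{scale} defines $B$ and $H$ with the correct marginal laws.

As functions of $W$ and $X$, the partition functions do not involve $\nu$. The density \eqref{tilt} is a positive function of $X$, so it does not change conditional laws given $X$. The identities $\diag X=W(t)$ and $\E_\nu[\Zp_k\,|\,X]=\Zs_k$ follow. This proves Theorem \ref{th:coupling}. \qed

\medskip\noindent
{\bf Case $N=2$.} Here the coupling can be written down. On the line $y_1+y_2=x_1+x_2$, the density of $\gamma_x$ is proportional to $\exp(-e^{-x_1}(e^{y_1}+e^{y_2}))$. Take $\diag X=W(t)$, give $X_{12}$ an independent uniform phase, and determine $|X_{12}|$ by
\be\label{boug}
\Tr e^X=e^{X_{11}}+e^{X_{22}}+\zeta\,t\,\Zp_1 ,
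\ee
where $\zeta$ is an independent exponential variable of mean one. Recall that $t\Zp_1=e^{x_1}$. For $\nu=0$ and given $x$, the pair $(y_1,\sigma)=(X_{11},\Tr e^X)$ has density proportional to $\exp(-e^{-x_1}\sigma)$ on the set $\sigma>e^{y_1}+e^{y_2}$. Given the eigenvalues, $X_{11}$ is therefore uniform between them. So the conditional law of $X$ is invariant, and it equals $\pi_x$. The identity in law contained in \eqref{boug} is a known variant of Bougerol's identity; it follows from \cite[Theorem 4.1 and Proposition 4.2]{MY}. Theorem \ref{th:lowT} extends it asymptotically to all $N$.

\subsection{Comparison of the moments}

We now prove Corollary \ref{cor:convex}. Part (i) is the conditional Jensen inequality applied to \eqref{mainid}.

For (ii), the functions $\log z$ and $z^n$, $n\neq0,1$, are strictly concave or strictly convex. It therefore suffices to show that $\Zp_k\neq\Zs_k$ with positive probability. Jensen's inequality in $dU$ gives
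\[
\Zs_k\geq e^{\frac kN\Tr X}=e^{\frac kN\sum_jW_j(t)} .
\]
The set of paths $W$ for which $\Zp_k<e^{\frac kN\sum_jW_j(t)}$ is open in the uniform topology. It contains the path $W_1(s)=-s(t-s)$, $W_2=\dots=W_N=0$. Indeed, since $k<N$, almost every configuration leaves column $1$ inside $(0,t)$, and so has negative energy. A nonempty open set of paths has positive probability, which proves (ii).

For (iii), Jensen's inequality in $d\tau$ gives, for $n\geq1$,
\[
\log\E\,(\Zp_k(T))^n\leq \frac{n^2kL}{2T^2}+O(n).
\]
Let $\bar\Pi$ be the average of $U\Pi_kU^\dagger$ over a neighborhood of the identity of Haar measure $p$. Choose this neighborhood so small that $\Tr\bar\Pi^2>k(T'/T)^2$. By Jensen's inequality, $\Zs_k(T')\geq p\,e^{\frac L{T'}\Tr M\bar\Pi}$. Therefore
\[
\log\E\,(c\Zs_k(T'))^n\geq\frac{n^2L\Tr\bar\Pi^2}{2T'^2}-O(n),
\]
which exceeds the previous bound for large $n$. \qed

\section{Whittaker functions as mixtures of HCIZ integrals}\label{sec:whit}

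We prove Theorem \ref{th:whit} by passing to the limit in a discrete positivity statement. For $0<q<1$ and a partition $\kappa$ with at most $N$ parts, the $q$-Whittaker polynomial is the Macdonald polynomial with parameters $(q,0)$. It has the two expansions
\begin{align}
P_\kappa(e^a)&=\sum_{n}e^{a\cdot\wt(n)}\prod_{1\leq i\leq j<N}\binom{n_{j+1,i}-n_{j+1,i+1}}{n_{j+1,i}-n_{j,i}}_{\!q},\label{branch}\\
P_\kappa(e^a)&=\sum_\eta K_{\eta'\kappa'}(q)\,s_\eta(e^a).\label{KF}
\end{align}
Here $n$ runs over the integer points of $\GT(\kappa)$, and primes denote conjugate partitions. See \cite[Chapters III and VI]{Mac}, or \cite[(2.3), (3.8) and (7.2)]{Ber}. The Kostka--Foulkes polynomials $K_{\eta'\kappa'}(q)$ have nonnegative coefficients, by \cite{LS} (see also \cite[III.6]{Mac}). Adding an integer $c$ to all parts multiplies both $P_\kappa$ and $s_\eta$ by $e^{c\sum a_i}$. So for every weakly decreasing $\kappa\in\mathbb Z^N$, the sum \eqref{branch} is a finite nonnegative combination of Schur functions.

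The degeneration of $q$-Whittaker polynomials to Whittaker functions is due to Gerasimov, Lebedev and Oblezin \cite{GLO}; see also \cite[Section 4.1]{BC}. We need the following form, whose proof is included in Appendix \ref{app:limit}.

\begin{lemma}\label{lem:limit}
Fix $x\in\R^N$. For an integer $m\geq1$, let $q=e^{-\epsilon}\in(0,1)$ solve $q^m=1-q$. Put $\kappa_i=(N+1-2i)m+\lfloor x_i/\epsilon\rfloor$. As $m\to\infty$, we have $\epsilon\to0$, the vector $\kappa$ is eventually decreasing, and
\[
\frac{P_\kappa(e^{\epsilon a})}{P_\kappa(1)}\longrightarrow\frac{\psi_a(x)}{\psi_0(x)}\qquad\text{for every }a\in\C^N .
\]
\end{lemma}

By the positivity above, there is a probability distribution $p_m$ such that, for fixed $a$ and large $m$,
\[
\frac{P_\kappa(e^{\epsilon a})}{P_\kappa(1)}=\sum_\eta p_m(\eta)\,\frac{s_\eta(e^{\epsilon a})}{s_\eta(1)}=g(\epsilon a)\sum_\eta p_m(\eta)\,I\big(a,\epsilon(\eta+\varrho)\big).
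\]
The second equality is \eqref{kirillov}. Let $X_m=\epsilon\,U\diag(\eta+\varrho)U^\dagger$, where $\eta$ has law $p_m$ and $U$ is an independent Haar unitary matrix. Let $A$ be Hermitian, with eigenvalues $a$. Since $g(\epsilon a)\to1$, Lemma \ref{lem:limit} gives
\be\label{charfn}
\E\,e^{\ii\Tr AX_m}\longrightarrow\frac{\psi_{\ii a}(x)}{\psi_0(x)} .
\ee
The limit is continuous at $A=0$. By L\'evy's continuity theorem, the law of $X_m$ converges to a probability measure $\pi_x$ with this characteristic function. It is invariant, as a limit of invariant laws. Taking $A$ diagonal shows that its diagonal has law $\gamma_x$. Formula \eqref{mixture} then follows by invariance, since $\gamma_x$ has all exponential moments.

The characteristic function of an invariant law is determined by its values on diagonal matrices, which gives uniqueness. This proves Theorem \ref{th:whit}. Finally, the right side of \eqref{charfn} is continuous in $x$, by the bound \eqref{growth} below and dominated convergence. So $x\mapsto\pi_x$ is weakly continuous. \qed

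\section{Behavior at low temperature}\label{sec:lowT}

\subsection{General formula for the spectrum}

Write $\mu=\mu(X)=L\lambda/T$, and let ${\cal C}=\{y\in\R^N:y_1>\dots>y_N\}$. For $y\in{\cal C}$, we use the classical formula (see \cite{Bar} and \cite[Section 6]{OC})
\be
{\cal J}_a(y):=\int_{\GT(y)}e^{a\cdot\wt(\tau)}d\tau=\frac{\Delta(y)}{C_N}\,I(a,y).
\ee
The spectrum of an invariant matrix can be recovered from its diagonal by the derivative principle, see e.g.\ \cite{CDKW}. We recall the short argument. Let $\varphi$ be smooth with compact support in ${\cal C}$, and write $\Delta(\partial)=\prod_{i<j}(\partial_i-\partial_j)$. For $y\in{\cal C}$, Fourier inversion and \eqref{hciz} give
\[
\int(\Delta(\partial)\varphi)\big(\diag(U\diag(y)U^\dagger)\big)\,dU
=\frac{C_N}{\Delta(y)}\sum_{\sigma\in\mathfrak S_N}{\rm sgn}(\sigma)\,\varphi(y_{\sigma(1)},\dots,y_{\sigma(N)})
=C_N\frac{\varphi(y)}{\Delta(y)} .
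\]
By continuity this extends to the boundary of ${\cal C}$, where the right side is read as zero.

By \eqref{tilt}, the conditional law of $\mu$ given $x$ under $\PP_\nu$ is its law under $\pi_x$, reweighted by $I(\nu,\mu)\psi_0(x)/\psi_\nu(x)$. We use this version for every $x$. Integrating the last display against $\psi_0(x)\pi_x$, we find
\be\label{spectrum}
\E_\nu\bigg[\frac{\psi_\nu(x)}{{\cal J}_\nu(\mu)}\,\varphi(\mu)\,\bigg|\,x\bigg]=\int(\Delta(\partial)\varphi)(\wt(\tau))\,e^{-S(\tau)}\,d\tau ,
\ee
where the top row of $\tau$ is $x$.

\subsection{The limit $T\to0$}

We now prove Theorem \ref{th:lowT}. Build the vectors $x=x(T)$ for all $T$ from one environment $B$. By \eqref{defx} and Laplace's method, $Tx(T)\to x^0$ almost surely, where $x^0_1+\dots+x^0_k$ is the ground state energy of $k$ lines. Almost surely $x^0\in{\cal C}$. For $v=0$ this is part of the zero temperature theorem \cite[Theorem 6.1]{OC}, and the general case follows by absolute continuity.

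Fix such an environment. Let $\delta_1,\dots,\delta_N$ be the standard basis of $\R^N$. We claim that the conditional law of $\xi=\mu-x$, given $x=x(T)$, converges to the law of
\be\label{xiinf}
\xi^\infty=\sum_{i<j}(\log\zeta_{ij})\,(\delta_i-\delta_j).
\ee
Take $\chi\in C_c^\infty(\R^N)$ and put $\varphi=\chi(\cdot-x)$. The gaps $x_i-x_{i+1}$ tend to $+\infty$, so $\varphi$ is supported in ${\cal C}$ for small $T$. We pass to the limit on each side of \eqref{spectrum}.

\medskip\noindent
{\bf Left side.} Rescaling \eqref{giv} gives
\[
T^d\psi_{Tv}(x)=\int e^{v\cdot\wt(\tau)-S(\tau/T)}d\tau,
\]
where the top row is now $Tx$. The factor $e^{-S(\tau/T)}$ tends almost everywhere to the indicator of $\GT(x^0)$, and \eqref{growth} provides domination for $T\leq1$. So $T^d\psi_\nu(x)\to{\cal J}_v(x^0)>0$. Also $T^d{\cal J}_\nu(x+\xi)={\cal J}_v(Tx+T\xi)\to{\cal J}_v(x^0)$, uniformly for $\xi$ in the support of $\chi$. The left side of \eqref{spectrum} is therefore $\E_\nu[\chi(\xi)\,|\,x]+o(1)$.

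\medskip\noindent
{\bf Right side.} As in the computation of the asymptotics of $\psi_a$ in \cite[Proposition 2]{OCrev}, only half of the terms of $S$ survive. Use the coordinates $u_{ij}=\tau_{j-1,i}-\tau_{j,i}$ for $i<j$, which have unit Jacobian. Then $\tau_{j,i}=x_i+\sum_{l>j}u_{il}$, and
\[
\wt(\tau)-x=\Xi(u):=\sum_{i<j}u_{ij}(\delta_i-\delta_j),\qquad S(\tau)=\sum_{i<j}e^{u_{ij}}+S'(u,x).
\]
Each term of $S'$ is positive and contains a factor $e^{x_{i+1}-x_i}$. So $S'\to0$ for fixed $u$.

At the point $\Xi(u)$, the function $\chi$ and each of its derivatives are bounded by a constant times $e^{\varrho\cdot\Xi(u)}=\prod_{i<j}e^{(j-i)u_{ij}}$. This is integrable against $\prod_{i<j}\exp(-e^{u_{ij}})\,du$, so dominated convergence applies. Moreover $(\Delta(\partial)\chi)(\Xi(u))=\big(\prod_{i<j}\partial_{u_{ij}}\big)[\chi(\Xi(u))]$. We integrate by parts once in each variable, and the same bound shows that there are no boundary terms. The right side of \eqref{spectrum} thus tends to
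\[
\int\chi(\Xi(u))\prod_{i<j}\exp(u_{ij}-e^{u_{ij}})\,du=\E\,\chi(\xi^\infty).
\]
This proves the claim.

\medskip\noindent
{\bf Conclusion.} Averaging over the environment, $(Tx,\xi)$ converges in law to $(x^0,\xi^\infty)$, with independent components. The same holds for $(L\lambda,\xi)$, since $L\lambda=Tx+T\xi$.

The law of $\lambda$ does not depend on $T$, and its entries are almost surely distinct. So the term $K=\{1,\dots,k\}$ dominates \eqref{fixedpts} at $a=\mu=L\lambda/T$. Together with \eqref{defx}, this gives
\[
\frac{\Zs_k}{\Zp_k}=(1+o(1))\,e^{\xi_1+\dots+\xi_k}\prod_{i\leq k<j}\frac t{\mu_i-\mu_j},
\]
where $o(1)$ tends to zero in probability. Finally, $(\mu_i-\mu_j)/t=T(\lambda_i-\lambda_j)$ and $\xi^\infty_1+\dots+\xi^\infty_k=\sum_{i\leq k<j}\log\zeta_{ij}$. This proves Theorem \ref{th:lowT}. \qed

\medskip\noindent
{\bf Case $V=0$ at large $N$.} We end with a consistency check, which is not used in any proof. Let $k=1$, keep $b=1/(JT)$ fixed, and let $N\to\infty$. With $\Psi=\Gamma'/\Gamma$, the known limits \cite{MO,KTJ,GM} read
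\[
\frac1N\log\Zp_1\to\inf_{z>0}\,[b^2z-\Psi(z)]-1-2\log b,
\qquad
\frac1N\log\Zs_1\to
\begin{cases}b^2/2,&b\leq1,\\ 2b-\frac32-\log b,&b\geq1.\end{cases}
\]
For large $b$, the second limit exceeds the first by $\log b-\frac12-\gamma_E+o(1)$, where $\gamma_E$ is Euler's constant. Theorem \ref{th:lowT} takes the limits in the opposite order, and gives $\frac1N\sum_{j\geq2}[\log\zeta_{1j}-\log(T(\lambda_1-\lambda_j))]$ for this difference. Now $\E\log\zeta_{1j}=-\gamma_E$, and $\log(2-s)$ has mean $\frac12$ under the semicircle law on $[-2,2]$. The two results agree, including the constant term.

\appendix
\section{The limit $q\to1$}\label{app:limit}

{\bf A growth bound.} Every entry $\tau_{j,i}$ is joined to the top row by two chains of fewer than $N$ steps, $\tau_{j,i},\tau_{j+1,i},\dots$ and $\tau_{j,i},\tau_{j+1,i+1},\dots$. Suppose that the top row is $x$ and that $|\tau_{j,i}|=\|x\|_\infty+D$ with $D>0$. Use the first chain if $\tau_{j,i}$ is positive, and the second if it is negative. One of its steps contributes at least $e^{D/N}$ to $S(\tau)$. Hence
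\be\label{growth}
S(\tau)\geq\exp\Big(\frac{\|\tau\|_\infty-\|x\|_\infty}{N}\Big)-1 .
\ee
In particular, \eqref{giv} converges for all $a$, locally uniformly in $(a,x)$.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:limit}.} The equation $q^m=1-q$ implies that $q\geq\frac12$, that $q\to1$, and that $\epsilon m=-\log(1-q)\to\infty$. So $\kappa$ is eventually decreasing.

For integers $r\geq0$, put $F(r)=\prod_{p\geq1}(1-q^{r+p})$. This function is increasing, and
\be\label{Fbounds}
\binom{r+r'}{r}_{\!q}=\frac1{F(0)}\,\frac{F(r)F(r')}{F(r+r')},
\qquad
\frac{q^{r+1}}{1-q}\leq-\log F(r)\leq\frac{q^{r+1}}{(1-q)(1-q^{r+1})} .
\ee
For $y,y'\in\epsilon\mathbb Z$, let $r=m+y/\epsilon$ and $r'=m+y'/\epsilon$. Define $w(y,y')=F(r)F(r')/F(r+r')$ if $r,r'\geq0$, and $w(y,y')=0$ otherwise. We have $q^r=(1-q)e^{-y}$ and $q^{r+r'}=(1-q)^2e^{-y-y'}$. So \eqref{Fbounds} shows that
\be\label{wlim}
w(y,y')-\exp(-e^{-y}-e^{-y'})\longrightarrow0
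\ee
uniformly on bounded sets. Since $F(r+r')\geq\sqrt{F(r)F(r')}$, it also gives the global bound
\be\label{wdom}
0\leq w(y,y')\leq\exp\big(-\tfrac14(e^{-y}+e^{-y'})\big).
\ee

In \eqref{branch}, substitute $n_{j,i}=(j+1-2i)m+\tau_{j,i}/\epsilon$. Then $\epsilon\wt(n)=\wt(\tau)$, and we obtain
\[
\epsilon^dF(0)^dP_\kappa(e^{\epsilon a})=\epsilon^d\sum_\tau e^{a\cdot\wt(\tau)}\prod_{1\leq i\leq j<N}w\big(\tau_{j+1,i}-\tau_{j,i},\ \tau_{j,i}-\tau_{j+1,i+1}\big).
\]
The sum runs over all arrays with entries in $\epsilon\mathbb Z$ and top row $(\epsilon\lfloor x_i/\epsilon\rfloor)_i$. By \eqref{wlim}, the product is $e^{-S(\tau)}+o(1)$, uniformly on bounded sets. By \eqref{wdom}, it is at most $e^{-S(\tau)/4}$. In view of \eqref{growth}, these Riemann sums converge to $\psi_a(x)$. Dividing by the same limit at $a=0$ proves the lemma. \qed

\end{document}
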